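# Gradient Overshoot with Bounded Errors and Sparse Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that gradient descent on a convex function is driven by a gradient estimator with error at most $\varepsilon$. We ask how large the true gradient can be in the long run. If every gradient is within $\varepsilon$ of an $s$-sparse vector, we show that it is eventually at most $e^{O(s)}\varepsilon$, whatever the ambient dimension, smoothness or conditioning. The exponential is necessary, although for quadratics the factor is at most $\sqrt s$. If the error also has a part proportional to the gradient, as it does for simultaneous perturbation, the factor stays finite but becomes doubly exponential in $s$.

*Keywords:* Inexact gradient descent; Sparsity; Stochastic approximation; Spherical codes; Snowflake embeddings.

## 1. Introduction

When a function can only be evaluated, descent methods must work with estimated gradients. Decreasing step sizes average out the zero-mean part of the estimation error, but the bias remains. The iterates then follow the o.d.e.

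$$\dot x(t)=-\nabla f(x(t))+\eta(t),\tag{1}$$

where only a bound such as $\|\eta(t)\|\le\varepsilon$ is known.

Borkar, Dwaracherla and Sahasrabudhe [6] arrive at (1) after estimating a sparse gradient by simultaneous perturbation (SP) and compressive sensing. They observe that $f$ decreases wherever $\|\nabla f\|>\varepsilon$, and infer that $x(t)$ converges to the set $\{\|\nabla f\|\le\varepsilon\}$. However, a trajectory can leave this set again. Take $f(x)=(\mu x_1^2+x_2^2)/2$ with $\mu$ small. Apply $\eta=(\varepsilon,0)$ until the gradient is nearly $(\varepsilon,0)$, and then $\eta=(0,\varepsilon)$ for time $\mu^{-1/2}$. The gradient is now nearly $(\varepsilon,\varepsilon)$, and this can be repeated forever.

The example does not contradict the $O(\varepsilon)$ bound of [6] on the distance to a nondegenerate minimum. It does raise a question: *by what factor can the gradient overshoot the error, and does sparsity alone control this factor?* We show that it does for convex $f$, and that the factor is $e^{\Theta(s)}$.

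The usual estimates depend on the shape of $f$. For condition number $\kappa$, the Lyapunov functions $\|x-x^*\|^2$ and $f$ give the factors $\kappa$ and $\sqrt\kappa$. Tadić and Doucet [13] bound the limiting gradient of nonconvex functions by powers of the bias, with constants that depend on $f$. For relative errors, Vernimmen and Glineur [14] bound the smallest gradient along a run. Brézis's estimate [7] controls the gradient in mean square over time. By Baillon's theorem [3], its uniform-in-time analogue fails in Hilbert space, even for linear equations.

The closest work in spirit concerns function values at the last iterate of the subgradient method. There one loses a logarithmic factor [9, 12, 17], which Beretta, Cesari, Colomboni and Paudice [4] replace by a factor depending only on the dimension. We know of no earlier bound on the overshoot in (1) that depends only on dimension or sparsity, and of no exponential lower bound.

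Our upper bounds use suffix averages, an idea of Shamir and Zhang [12]. We show that whenever the gradient grows by a large factor, it must turn to a direction that is almost orthogonal or obtuse to the earlier ones. Only a limited number of such directions exist. The lower bounds use maxima of linear functions, as in [9], with slopes placed along a fractal curve so that few dimensions are needed.

Sections 2.1 and 2.2 collect the tools, and Section 2.3 proves the main result. Section 3 treats relative errors and the stochastic gradient scheme.

Throughout, $\|\cdot\|$ is the Euclidean norm and $a_+=\max(a,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Gradient Overshoot: Combining Sparsity and Convexity

### 2.1 Sparse Gradients

Let $\sigma_s(y)$ be the Euclidean distance from $y$ to the set of vectors with at most $s$ nonzero entries.

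**Definition 2.1 (Almost sparse gradient).** The class $\mathcal F(s,\varepsilon)$ consists of all convex $C^1$ functions $f:\mathbb R^n\to\mathbb R$, with $n$ arbitrary, that are bounded below and satisfy $\sigma_s(\nabla f(x))\le\varepsilon$ for every $x$.

The large coordinates are allowed to depend on $x$, but convexity limits this freedom.

**Lemma 2.2.** *Let $f\in\mathcal F(s,\varepsilon)$ with $\varepsilon\ge0$, and put $\beta=2(s+1)^{5/2}$. There is a set $S$ of at most $s$ coordinates such that, for every $x$, the part of $\nabla f(x)$ outside $S$ has norm at most $\beta\varepsilon$.*

*Proof.* The range of $\nabla f$ lies between the domain of the conjugate $f^*$ and the relative interior of that domain [11, §23]. Its closure $\mathcal G$ is therefore convex. It contains $0$ because $f$ is bounded below, and $\sigma_s\le\varepsilon$ on $\mathcal G$.

Let $S$ be the set of $i$ for which some $y^i\in\mathcal G$ has $|y^i_i|>2(s+1)^2\varepsilon$. Suppose that $S$ contains $s+1$ indices. Summing over them, put
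$$y=\frac1{s+1}\sum_i\theta_iy^i\in\mathcal G,$$
where the $\theta_i$ are independent and uniform on $[0,1]$. Given the other weights, $y_i$ is uniform on an interval of length greater than $2(s+1)\varepsilon$. Hence $P(|y_i|\le\varepsilon)<1/(s+1)$. Some outcome thus has $s+1$ entries of modulus greater than $\varepsilon$, contradicting $\sigma_s(y)\le\varepsilon$. So $|S|\le s$.

For any $y\in\mathcal G$, separate its $s$ largest entries from the rest. This bounds its squared norm outside $S$ by $4s(s+1)^4\varepsilon^2+\varepsilon^2\le\beta^2\varepsilon^2$. ∎

In particular, any $f\in\mathcal F(s,0)$ depends only on the coordinates in $S$. We say that it has *condition number at most $\kappa$* if, as a function of these coordinates, it is $\mu$-strongly convex with an $L$-Lipschitz gradient and $L/\mu\le\kappa$.

To count directions we use a one-sided form of Welch's inequality [15]. Its use with high powers in Section 3.1 follows Alon [1].

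**Lemma 2.3.** *Let $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^s$. For every integer $\ell\ge1$,*
$$\Big(\sum_i\|v_i\|^{2\ell}\Big)^2\le2\binom{s+\ell-1}{\ell}\sum_{i,j}\langle v_i,v_j\rangle_+^{2\ell-1}.$$

*Proof.* Put $\rho_{ij}=\langle v_i,v_j\rangle$. The matrix $(\rho_{ij}^\ell)$ is the Gram matrix of the symmetric tensors $v_i^{\otimes\ell}$, so its rank is at most $\binom{s+\ell-1}{\ell}$. Its squared trace is at most its rank times $\sum\rho_{ij}^{2\ell}$. Moreover, $\sum\rho_{ij}^{2\ell-1}=\|\sum v_i^{\otimes(2\ell-1)}\|^2\ge0$. Therefore
$$\sum\rho_{ij}^{2\ell}\le\sum|\rho_{ij}|^{2\ell-1}\le2\sum(\rho_{ij})_+^{2\ell-1}.\qquad∎$$

### 2.2 The Perturbed o.d.e.

Write $g(t)=\nabla f(x(t))$. Let $\varepsilon>0$ and $0\le\alpha\le1/4$. A locally absolutely continuous solution of (1) is *$(\varepsilon,\alpha)$-admissible* if

$$\|\eta(t)\|^2\le\varepsilon^2+\alpha^2\|g(t)\|^2\quad\text{for almost every }t.\tag{2}$$

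The case $\alpha=0$ is the error model of [6].

**Definition 2.4 (Overshoot factor).** Let $\Gamma_\alpha(s)$ be the supremum of $\|g(T)\|/\varepsilon$ over all $\varepsilon,T>0$, all $f\in\mathcal F(s,\varepsilon)$, and all $(\varepsilon,\alpha)$-admissible solutions on $[0,T]$ with $\|g(0)\|\le2\varepsilon$.

Along any admissible solution,

$$\frac{d}{dt}f(x(t))=\langle g,\eta-g\rangle\le\tfrac12\big(\|\eta\|^2-\|g\|^2\big).\tag{3}$$

The right side is at most $-\varepsilon^2$ while $\|g\|\ge2\varepsilon$. So the solution reaches $\{\|\nabla f\|\le2\varepsilon\}$ by time $(f(x(0))-\inf f)/\varepsilon^2$. From any initial point, therefore,

$$\|g(t)\|\le\Gamma_\alpha(s)\,\varepsilon\qquad\text{for all }t\ge\frac{f(x(0))-\inf f}{\varepsilon^2}.\tag{4}$$

Replacing $f$ by $\varepsilon^{-2}f(\varepsilon\,\cdot)$ and $x$ by $x/\varepsilon$, we may take $\varepsilon=1$ when proving upper bounds. Fix $T$, and for $0<\tau\le T$ define
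$$H(\tau)=\frac1\tau\int_{T-\tau}^T\|g(t)\|^2dt,\qquad w(\tau)=\frac{x(T-\tau)-x(T)}{\tau}.$$
Then $H$ is $C^1$, with $H(0+)=\|g(T)\|^2$ and $\tau H'(\tau)=\|g(T-\tau)\|^2-H(\tau)$.

**Lemma 2.5.** *For convex $f$ and a $(1,\alpha)$-admissible solution,*

$$\|w(\tau)-g(T-\tau)\|^2\le\|g(T-\tau)\|^2-(1-\alpha^2)H(\tau)+1.\tag{5}$$

*Proof.* Put $p=g(T-\tau)$. By convexity,
$$0\le f(x(T))-f(x(T-\tau))-\langle p,x(T)-x(T-\tau)\rangle=\int_{T-\tau}^T\langle g-p,\eta-g\rangle\,dt.$$
Substitute the identity
$$2\langle g-p,\eta-g\rangle=\|\eta\|^2+\|p\|^2-\|g\|^2-\|g-\eta-p\|^2.$$
The average of $g-\eta$ over the interval is $w(\tau)$. Jensen's inequality and (2) now give (5). ∎

The next lemma extracts many almost obtuse directions from a large overshoot.

**Lemma 2.6.** *Let $K\ge2$, and suppose that $\Gamma_\alpha(s)>(1+\beta)K^N$. Then there are vectors $v_1,\dots,v_N$ in the unit ball of a subspace of dimension at most $s$, and vectors $v'_1,\dots,v'_N$, such that*

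$$\|v_j\|^2\ge1-\alpha^2-K^{-2j},\qquad\|v_j-v_j'\|\le\alpha+K^{-j},\qquad\langle v_i',v_j\rangle\le8K^{i-j}\quad(i<j).\tag{6}$$

*Proof.* Put $r_j=(1+\beta)K^j$. Take $f\in\mathcal F(s,1)$ and a $(1,\alpha)$-admissible solution with $\|g(0)\|\le2$ and $\|g(T)\|>r_N$. At $\tau=T$, inequality (5) gives $H(T)<6<r_1^2$. Hence there is a smallest $\tau_j>0$ with $H(\tau_j)=r_j^2$, and $\tau_1>\dots>\tau_N$.

Set $p_j=g(T-\tau_j)$ and $w_j=w(\tau_j)$. Since $H>r_j^2$ on $(0,\tau_j)$, we have $H'(\tau_j)\le0$, that is, $\|p_j\|\le r_j$. Then (5) gives

$$\|p_j\|^2\ge(1-\alpha^2)r_j^2-1,\qquad\|w_j-p_j\|\le1+\alpha r_j,\qquad\|w_j\|\le2r_j.\tag{7}$$

Let $i<j$. The function $\tau H(\tau)$ is nondecreasing, so $\tau_j/\tau_i\le r_i^2/r_j^2$. Monotonicity of $\nabla f$ gives $\langle p_i-p_j,\tau_iw_i-\tau_jw_j\rangle\ge0$. Thus

$$\langle p_j,w_i\rangle\le\langle p_i,w_i\rangle+\frac{\tau_j}{\tau_i}\langle p_j-p_i,w_j\rangle\le2r_i^2+4r_i^2.\tag{8}$$

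Let $P$ be the projection onto the coordinates $S$ of Lemma 2.2. Put $v_j=Pp_j/r_j$ and $v_j'=w_j/r_j$. Since $\|p_j-Pp_j\|\le\beta\le r_1$, the bounds (7) and (8) imply (6). ∎

In the other direction, a suitable configuration of vectors can be turned into a function and a trajectory.

**Lemma 2.7.** *Let $N\ge2$ and $R\ge1$. Let $p_1,\dots,p_N,q_1,\dots,q_N\in\mathbb R^d$ have norm at most $R$, and put $V=\{0,p_1,\dots,p_N\}$. Suppose that for each $j<N$ there is $h_j\ge\|q_{j+1}-q_j\|$ such that, for all $z\in[q_j,q_{j+1}]$ and $p\in V$,*

$$\|p-z\|\le h_j\qquad\text{or}\qquad\langle p,z\rangle\le\max_{p'\in V}\langle p',z\rangle-1.\tag{9}$$

*Then there are a function $f\in\mathcal F(d,0)$ with condition number at most $1+R^4e^N$ and a periodic solution of (1) with*
$$\max_t\|g(t)\|\ge\|q_N\|-h_{N-1}-2.$$
*At almost every time, one of the following holds:*

1. *$\|\eta\|\le\|q_1\|+h_1+2$;*
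2. *for some $j$, both $\|\eta\|\le2h_j+2$ and $\|g\|\ge\|q_j\|-2h_j-2$.*

*Proof.* Let $Q$ be the convex hull of $V$. Put $\lambda_0=R^3e^{N-1}$ and $\mu=1/(\lambda_0R)$, and define
$$f(x)=\max_{y\in Q}\Big(\langle x,y\rangle-\tfrac12\|y\|^2\Big)+\tfrac\mu2\|x\|^2.$$
The maximizer is the Euclidean projection $\Pi(x)$ onto $Q$. Thus $\nabla f(x)=\Pi(x)+\mu x$, the minimum of $f$ is at $0$, and the condition number is at most $1+1/\mu$.

We prescribe $x(t)$ in three phases and set $\eta=\dot x+\nabla f(x)$. In the first two phases, $\|\mu x\|\le1$.

*Ascent.* Move at unit speed along the segment from $0$ to $\lambda_0q_1$. Let $p\in V$ maximize $\langle p,q_1\rangle$. By (9), $\|p\|\le\|q_1\|+h_1$. Comparing $\Pi(x)$ with $p$ in the maximum that defines $f$ shows that $\|\Pi(x)\|\le\|p\|$. So alternative 1 holds.

*Descent.* Let $q(\sigma)$, $1\le\sigma\le N$, interpolate the $q_j$ linearly. Let $\lambda$ decrease at unit rate from $\lambda_0$ to $R^3$, and set
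$$\sigma=1+\log(\lambda_0/\lambda),\qquad z=q(\sigma),\qquad x=\lambda z.$$
Then $\dot x=-z+q'(\sigma)$.

Suppose that $\sigma\in[j,j+1]$. Put $y=\Pi(\lambda z)$ and $M=\max_{p\in V}\langle p,z\rangle$. Optimality of $y$ gives
$$M-\langle y,z\rangle\le\frac{R^2}{2\lambda}\le\frac1{2R}.$$
Write $y$ as a convex combination of points of $V$. By (9), the points farther than $h_j$ from $z$ have total weight at most $1/(2R)$. Each of them is within $2R$ of $z$. Hence $\|y-z\|\le h_j+1$, and so $\|g-z\|\le h_j+2$.

Since $\eta=q'(\sigma)+g-z$, alternative 2 holds. Taking $\sigma=N$ gives the asserted lower bound on $\max\|g\|$.

*Return.* Solve (1) with $\eta=-x/\|x\|$, so that alternative 1 holds. Since $\langle\nabla f(x),x\rangle\ge0$, the norm of $x$ decreases at rate at least one. It reaches $0$ in finite time, and the cycle starts again. ∎

### 2.3 Main result

For the lower bound we need a sequence that leaves the origin at the pace of a random walk while using very few dimensions. Assouad's theorem [2] says that if $(X,\rho)$ is a doubling metric space, then $(X,\rho^{1/2})$ has a bi-Lipschitz embedding in a finite-dimensional Euclidean space. We use it only for $X=[-1,1]$.

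**Lemma 2.8.** *There is an absolute constant $C_0$ such that, for every $N\ge2$, there are $z_1,\dots,z_N\in\mathbb R^d$ with $d\le C_0\log N$ and*
$$\|z_j\|^2=j,\qquad\|z_{j+1}-z_j\|\le C_0,\qquad\langle z_i,z_j\rangle\le i^2/j\quad(i\le j).$$

*Proof.* Scale Assouad's embedding into the ball of radius $1/2$ and lift it to the unit sphere by $y\mapsto(y,\sqrt{1-\|y\|^2})$. This gives absolute constants $a,D$ and a $\frac12$-Hölder curve $\phi$ from $[-1,1]$ to the unit sphere of $\mathbb R^D$, with
$$\langle\phi(t),\phi(t')\rangle\le1-a|t-t'|\le e^{-a|t-t'|}.$$
Let $\psi(t)=\cos(\pi t/2)\phi(t)$ on $[-1,1]$ and $\psi=0$ elsewhere. Define
$$u(t)=(\psi(t-i))_{i\in\mathbb Z}.$$
At most two blocks of $u(t)$ are nonzero, and their cosine weights are nonnegative with squares summing to one. Thus $\|u(t)\|=1$, and $u$ is $\frac12$-Hölder. Applying Cauchy–Schwarz to the weights gives
$$\langle u(t),u(t')\rangle\le e^{-a|t-t'|}.$$

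Now put $z_j=\sqrt j\,u\big(\frac{3}{2a}\log j\big)$. For $i\le j$ we get $\langle z_i,z_j\rangle\le\sqrt{ij}\,(i/j)^{3/2}=i^2/j$. The Hölder bound gives
$$\|z_{j+1}-z_j\|\le1+C\sqrt{j\log(1+1/j)}\le C.$$
Finally, $z_1,\dots,z_N$ use only $O(\log N)$ blocks. ∎

**Theorem 2.9.** *For every $s\ge1$,*
$$c\,e^{cs}\le\Gamma_0(s)\le e^{Cs}.$$
*Furthermore, let $\kappa\ge2$, and let $f\in\mathcal F(s,0)$ have condition number at most $\kappa$. Every solution of (1) with $\|\eta\|\le\varepsilon$ satisfies*

$$\limsup_{t\to\infty}\|\nabla f(x(t))\|\le C\varepsilon\min\{e^{Cs},\sqrt{\log\kappa}\}.\tag{10}$$

*For all $s$, $\kappa$ and $\varepsilon$, some such function has a periodic solution with $\|\eta\|\le\varepsilon$ and*

$$\limsup_{t\to\infty}\|\nabla f(x(t))\|\ge c\,\varepsilon\min\{e^{cs},\sqrt{\log\kappa}\}.\tag{11}$$

*Proof. The upper bound in terms of $s$.* Suppose that $\Gamma_0(s)>(1+\beta)2^N$, and apply Lemma 2.6 with $K=2$. Then $\|v_j\|^2\ge3/4$ and
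$$\langle v_i,v_j\rangle\le8\cdot2^{i-j}+2^{-i}\qquad(i<j).$$
For each $j$, the right side sums to at most $9$ over $i<j$. Hence $\sum_{i,j}\langle v_i,v_j\rangle_+\le19N$. Lemma 2.3 with $\ell=1$ gives $(3N/4)^2\le38sN$, so $N<68s$. Therefore
$$\Gamma_0(s)\le(1+\beta)2^{68s}\le e^{Cs}.$$

*The upper bound in terms of $\kappa$.* Take $\varepsilon=1$. Strong convexity gives $\|g\|^2\ge2\mu(f-\inf f)$, so (3) implies
$$\limsup_{t\to\infty}\big(f(x(t))-\inf f\big)\le\frac1{2\mu}.$$
Integrating (3) over $[T-1/\mu,T]$ then gives $H(1/\mu)\le3$ for large $T$. By (5), $\tau H'(\tau)\ge-1$, and so $H(1/L)\le3+\log\kappa$.

Thus $\|g\|^2\le3+\log\kappa$ at some time in $[T-1/L,T]$. Since $\|\dot g\|\le L(1+\|g\|)$, Gronwall's inequality yields $\|g(T)\|\le e(1+\sqrt{3+\log\kappa})$. Together with (4), this proves (10).

*The lower bound.* Fix an integer $b\ge C_0^2/4$ and put $B=2b+6$. For $N>B$, take the points $z_B,\dots,z_N$ of Lemma 2.8 as both the $p$'s and the $q$'s of Lemma 2.7, keeping their present indices. Set $R=\sqrt N$ and $h_j=C_0B$.

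To check (9), let $B\le j<N$ and $z\in[z_j,z_{j+1}]$. Since $z$ lies in the convex hull of $V$,
$$\max_{p\in V}\langle p,z\rangle\ge\|z\|^2\ge j-\tfrac14\|z_{j+1}-z_j\|^2\ge j-b.$$
There are three cases.

- If $|i-j|<B$, then $\|z_i-z\|\le C_0B$.
- If $i\le j-B$, then $\langle z_i,z\rangle\le i\le j-b-1$. The bound $j-b-1$ also holds for the point $0\in V$.
- If $i\ge j+B$, then $\langle z_i,z\rangle\le(j+1)^2/(j+B)\le j-b-1$. The last inequality holds because
$$(j+B)(j-b-1)-(j+1)^2=j(b+3)-B(b+1)-1>0.$$

Lemma 2.7 now gives a function of at most $C_0\log N$ variables, with condition number at most $1+N^2e^N\le e^{2N}$. Its periodic solution has $\|\eta\|\le C$ and $\max\|g\|\ge\sqrt N-C$. Choose
$$N=\big\lfloor\min\{e^{s/C_0},\tfrac12\log\kappa\}\big\rfloor$$
and rescale to error level $\varepsilon$. This proves (11) when $N$ exceeds an absolute constant. Otherwise, after decreasing $c$, the example $f(x)=x^2/2$ with $x\equiv\eta\equiv\varepsilon$ suffices.

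Letting $\kappa\to\infty$ and using (4) gives the lower bound on $\Gamma_0(s)$. ∎

**Remark 1.** Quadratics do not show this behaviour. In an eigenbasis of the Hessian, $\dot g_i=\lambda_i(\eta_i-g_i)$. For a quadratic in $\mathcal F(s,0)$ this gives $\limsup\|g\|\le\sqrt s\,\varepsilon$. To overshoot by order $\sqrt{\log\kappa}$, a quadratic therefore needs order $\log\kappa$ variables. By Theorem 2.9, order $\log\log\kappa$ variables are necessary and sufficient for general convex functions.

**Remark 2.** Convexity cannot be dropped, even for $s=2$. Choose a smooth $f$ on the plane whose gradient along a large circle is tangent to that circle. Let its slope along the circle be at most $\varepsilon/2$ everywhere and very negative on a short arc. A tangential error of size $\varepsilon$ carries $x(t)$ around the circle forever, and hence through the steep arc infinitely often.

## 3. Applications

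We now turn to the estimator of [6]. Its SP stage makes an error proportional to the gradient, so we first determine the effect of $\alpha>0$. We then pass from the o.d.e. to the iterates.

### 3.1 Simultaneous Perturbation: Relative Errors

**Theorem 3.1.** *For all sufficiently large $s$ and all $\alpha$ with $s^{-1/4}\le\alpha\le1/4$,*
$$c\,(\alpha^4s+\log s)\le\log\log\Gamma_\alpha(s)\le C\,(\alpha^4s+\log s)\log(1/\alpha).$$
*In particular, $\Gamma_\alpha(s)=\exp\exp\Theta(s)$ for each fixed $\alpha\in(0,1/4]$. The lower bound is attained by periodic solutions for functions with exactly sparse gradients.*

*Proof. Upper bound.* Put $K=8/\alpha^2$, and suppose that $\Gamma_\alpha(s)>(1+\beta)K^N$. It suffices to show that

$$\log N\le C(\alpha^4s+\log s)\log(1/\alpha).\tag{12}$$

Lemma 2.6 gives
$$\|v_j\|^2\ge1-2\alpha^2,\qquad\|v_j-v_j'\|\le2\alpha,\qquad\langle v_i',v_j\rangle\le\alpha^2\quad(i<j).$$
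Consequently, if $y$ is a sum of $r$ of the vectors $v_j$ with $j>i$, then

$$\langle v_i,y\rangle\le\alpha^2r+2\alpha\|y\|.\tag{13}$$

Taking $r=1$ shows that $\|v_i-v_j\|^2\ge\frac74-\frac98>\frac14$. Comparing volumes gives $N\le5^s$, which proves (12) for $\alpha\ge1/20$.

Now let $\alpha<1/20$ and $\nu=\lceil\alpha^{-2}\rceil$. We claim that a sum of $r\le\nu$ distinct $v_j$ has squared norm at most $39r$, and hence norm at most $9/\alpha$. To see this, add the vectors in decreasing order of index. By (13) and induction, each addition increases the squared norm by at most $1+2(1+18)=39$.

Apply (13) with $r=\nu$. The average of $\langle v_i,v_j\rangle$ over any $\nu$ indices $j>i$ is at most $\gamma:=19\alpha^2$. So fewer than $\nu$ indices $j>i$ have $\langle v_i,v_j\rangle>\gamma$. Choosing greedily in increasing order of index, we obtain $N'\ge N/\nu$ vectors whose pairwise inner products are at most $\gamma<1/20$.

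Put
$$\ell=\lceil10\gamma^2s+\log(4/\gamma)\rceil,\qquad E=3(1+s/\ell).$$
We have $\|v_j\|^2\ge0.99$ and $\binom{s+\ell-1}{\ell}\le(e(1+s/\ell))^\ell$. Lemma 2.3 therefore gives
$$N'^2\le2E^\ell\big(N'+N'^2\gamma^{2\ell-1}\big).$$
Since $E\gamma^2\le3\gamma^2+0.3<1/e$, we have $E^\ell\gamma^{2\ell-1}\le e^{-\ell}/\gamma\le1/4$. Hence $N'\le4E^\ell\le\gamma^{-2\ell}$, and
$$\log N\le\log\nu+2\ell\log(1/\gamma).$$
As $\log(1/\alpha)\le\log s$, this proves (12).

*Lower bound.* Let $0<\theta\le1/7$ and $\rho=1-\theta$. The matrix $(\rho^{|i-j|})_{i,j\le N}$ is the Gram matrix of $N$ unit vectors. By the Johnson–Lindenstrauss lemma [10], there are $u_1,\dots,u_N$ in dimension at most $C\theta^{-2}\log N$ with
$$\big|\langle u_i,u_j\rangle-\rho^{|i-j|}\big|\le\theta\qquad\text{for all }i,j.$$
Add one coordinate and define
$$r_j=\theta^{-1/2}\rho^{-j/2},\qquad p_j=r_j(u_j,\sqrt\theta),\qquad q_j=r_j(u_j,-\sqrt\theta).$$
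Then $r_j\le\|q_j\|\le2r_j$. The extra coordinate cancels the embedding error, so that
$$\langle p_i,q_j\rangle\le r_ir_j\rho^{|i-j|}\le r_j^2\rho^{|i-j|/2}.$$

Let $z\in[q_j,q_{j+1}]$. We have $\langle p_j,z\rangle\ge(1-3\theta)r_j^2$. For $|i-j|\ge20$,
$$\langle p_i,z\rangle\le\rho^8r_j^2\le(1-4\theta)r_j^2,$$
and the last bound also holds for the point $0$. The gap between these bounds is $\theta r_j^2\ge1$.

For $|i-j|<20$, we have $\|u_i-u_j\|^2\le42\theta$ and $|r_i/r_j-1|\le C\theta$. So the hypotheses of Lemma 2.7 hold with $h_j=C_1\sqrt\theta\,r_j$, where $C_1\ge2$ is absolute. Note that $h_j\ge2$.

Choose $\sqrt\theta=\alpha/(6C_1)$, so that $h_j=\alpha r_j/6$. Under alternative 1 of Lemma 2.7, $\|\eta\|\le3r_1$. Under alternative 2, $\|g\|\ge r_j/2$ and $\|\eta\|\le3h_j\le\alpha\|g\|$. The periodic solution is thus $(3r_1,\alpha)$-admissible. Its gradient reaches $r_N/2$, so it overshoots by a factor of at least
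$$\frac{r_N}{6r_1}\ge\tfrac16e^{\theta(N-1)/2}.$$

Suppose that $\alpha^4s\ge C\log s$ with $C$ large. Take $N=\lfloor e^{c\alpha^4s}\rfloor$, with $c$ small enough that the dimension is at most $s$. Since $\theta\ge cs^{-1/2}$, this gives $\log\log\Gamma_\alpha(s)\ge c\alpha^4s$. In the remaining range, the claim follows from $\Gamma_\alpha(s)\ge\Gamma_0(s)\ge ce^{cs}$. ∎

### 3.2 Optimization

Consider the scheme

$$x_{l+1}=x_l+a_l\big[-\nabla f(x_l)+\eta_l+M_{l+1}\big],\tag{14}$$

where $a_l>0$, $\sum a_l=\infty$ and $\sum a_l^2<\infty$. The $M_{l+1}$ are square-integrable martingale differences whose conditional second moments are at most a constant times $1+\|x_l\|^2$.

**Theorem 3.2.** *Let $f\in\mathcal F(s,\varepsilon)$ have a Lipschitz gradient, and suppose that $\|\eta_l\|^2\le\varepsilon^2+\alpha^2\|\nabla f(x_l)\|^2$ for all $l$. Almost surely on the event that the iterates are bounded,*
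$$\limsup_{l\to\infty}\|\nabla f(x_l)\|\le2\,\Gamma_\alpha(s)\,\varepsilon.$$

*Proof.* On this event $\sum a_lM_{l+1}$ converges almost surely, by the martingale convergence theorem. Fix such a sample path. Put $t_l=\sum_{i<l}a_i$, and choose $T>\sup_l(f(x_l)-\inf f)/\varepsilon^2$.

For large $l$, let $l'$ be the last index with $t_l-t_{l'}\ge T$. Solve (1) on $[t_{l'},t_l]$, starting from $x_{l'}$, with $\eta(t)=\eta_i$ on $[t_i,t_{i+1})$. The usual Gronwall comparison [5, Chapter 2] applies, because the bias terms in (1) and (14) agree exactly. It gives
$$\max_{l'\le i<l}\ \sup_{t\in[t_i,t_{i+1}]}\|x(t)-x_i\|\to0,\qquad\|x(t_l)-x_l\|\to0.$$
Hence the solution is $(2\varepsilon,\alpha)$-admissible for large $l$. By (4), $\|\nabla f(x(t_l))\|\le2\Gamma_\alpha(s)\varepsilon$, and the claim follows. ∎

The lower bounds also carry over to (14), already with $M_l=0$. Follow one of the periodic solutions from a late index on, setting $x_l=x(t_l)$. The resulting $\eta_l$ differs from the average of $\eta$ over $[t_l,t_{l+1}]$ by $O(a_l)$. It therefore satisfies the required bound with $2\varepsilon$ in place of $\varepsilon$.

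**Remark 3.** The estimator of [6] fits this model as follows. Let $f\in\mathcal F(s,0)$ have an $L$-Lipschitz gradient. Let $A$ be an $m\times n$ standard Gaussian matrix, and let $\mathcal D(y)$ minimize $\|z\|_1$ subject to $Az=y$. If $n\ge Cm$ and $m\ge Cs\log(en/m)$, then with probability $1-O(e^{-cm})$,
$$\|Av\|\le C\sqrt m\,\|v\|,\qquad\|\mathcal D(Av+\xi)-v\|\le C\|\xi\|/\sqrt m$$
for all $s$-sparse $v$ and all $\xi$. See [16] and [8, Chapter 11]. Fix such an $A$.

Let $y$ be the average of $k$ independent copies of
$$\Delta\,\frac{f(x+\delta A^T\Delta)-f(x)}{\delta},\qquad\Delta\text{ uniform on }\{\pm1\}^m.$$
The difference quotient is within $CL\delta m^2$ of $\langle\Delta,A\nabla f(x)\rangle$, because $f$ depends on only $s$ coordinates. Also, $\mathbb E\|(\Delta\Delta^T-I)v\|^2=(m-1)\|v\|^2$. Consequently,
$$\mathbb E\|\mathcal D(y)-\nabla f(x)\|^2\le C\frac mk\|\nabla f(x)\|^2+CL^2\delta^2m^4.$$
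Splitting the error into its conditional mean and a martingale difference gives (14), with $\alpha^2=Cm/k$ and $\varepsilon=CL\delta m^2$.

Theorem 3.2 thus applies to the coordinates in $S$ once $k\ge Cm$, however small $\delta$ is. The term $\alpha^4s$ in Theorem 3.1 becomes bounded when $k$ is of order $m\sqrt s$.

Our lower bounds are worst cases over all admissible errors. We do not claim that the random SP bias attains them. Adversarial measurement noise does: in our examples $\nabla f-\eta$ is $s$-sparse, so $\mathcal D(A\nabla f-A\eta)=\nabla f-\eta$.

## 4. Concluding remarks

For convex functions, approximate sparsity of the gradient is enough to turn an $\varepsilon$-accurate estimator into an $O(\varepsilon)$ bound on the true gradient at all late times. The best constant is exponential in the sparsity for absolute errors, and doubly exponential when a fixed relative error is added. By (10), the exponential is reached only for extremely ill-conditioned functions. For moderate condition numbers, $\sqrt{\log\kappa}$ is the relevant bound.

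We have not determined the base of the exponential in Theorem 2.9, or whether the factor $\log(1/\alpha)$ in Theorem 3.1 is needed.

## References

1. N. Alon, Problems and results in extremal combinatorics I, *Discrete Math.* 273 (2003).
2. P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983).
3. J.-B. Baillon, Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach, *C. R. Acad. Sci. Paris* 290 (1980).
4. G. Beretta, T. Cesari, R. Colomboni and A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980.
5. V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, 2008.
6. V. S. Borkar, V. R. Dwaracherla and N. Sahasrabudhe, Gradient estimation with simultaneous perturbation and compressive sensing, arXiv:1511.08768.
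7. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
8. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
9. N. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, *COLT*, 2019.
10. W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* 26 (1984).
11. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
12. O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *ICML*, 2013.
13. V. B. Tadić and A. Doucet, Asymptotic bias of stochastic gradient search, arXiv:1709.00291.
14. P. Vernimmen and F. Glineur, Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions, arXiv:2506.17145.
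15. L. R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory* 20 (1974).
16. P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, *Found. Comput. Math.* 10 (2010).
17. M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.
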